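# Counting, Coin Tosses and Bell's Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gill [*Statist. Sci.* **29** (2014) 512–528] proved a finite sample Bell inequality: under local realism and with randomised settings, the CHSH combination of four sample correlations exceeds $2+\eta$ with probability at most $8e^{-N(\eta/16)^2}$. The difficulty is that the four sample sizes are random. This note shows that no probabilistic estimate of them is needed. A counting argument bounds the excess over $2$ in terms of the largest of four symmetric random walks, and Markov's inequality finishes the proof. The argument is self-contained, gives the smaller bound $4e^{-N(\eta/8)^2}$, and also applies to models with memory.

## 1. Introduction

According to Bell's (1964) theorem, no theory satisfying realism, locality and freedom can reproduce all the predictions of quantum mechanics. The usual test is that of Clauser, Horne, Shimony and Holt (1969), or CHSH: add three correlations, subtract a fourth, and compare the result with $2$. A finite experiment can exceed $2$ by luck, and Theorem 1 of Gill (2014) bounds the chance of doing so by any given margin.

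Gill's proof uses two inequalities of Hoeffding (1963). The first, for the binomial distribution, keeps the four sample sizes from being too small. The second, for sampling without replacement, is applied conditionally on those sizes and keeps each sample correlation from straying too far. This produces eight exceptional events and two tolerances, which must then be balanced.

There is an older route, which starts by replacing the random denominators with $N/4$. The resulting linear statistic is well understood (Barrett et al., 2002; Gill, 2003a, 2003b; Bierhorst, 2014; Elkouss and Wehner, 2016). To return to the actual correlations, one shows separately that the denominators are not far from $N/4$, and combines the two kinds of error. Gill (2003a, 2003b) indicates this step. Barrett et al. (2002, Section IV) carry it out with five exceptional events and normal approximations. In the present notation their exponent is $N\eta^2/\{6(8+\eta)^2\}$, against $N\eta^2/256$ in Gill (2014).

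I will dispense with the estimate of the denominators, which both routes require. The idea is to count unfavourable outcomes, and to compare their number with the *largest sample size* instead of with $N/4$. The largest sample size is always at least $N/4$, and the comparison involves only fair bets. What remains of the probability theory is the moment generating function of two coin tosses.

The ingredients have a history. The parity argument in Fact 1 is standard; see, for instance, Gill (2003b). Barrett et al. (2002, Section V) observe that a local model must sacrifice one setting pair in each run, and would like this to be the pair measured most often. They use the observation to construct a model which profits from memory; Fact 2 turns it into an upper bound for every model. The exponential use of Markov's inequality is the classical method of Bernstein and of Chernoff (1952). What I believe to be new is the reduction of the theorem, through Fact 2, to symmetric random walks.

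## 2. Bell's Inequality

The setting is that of Gill (2014). A fixed spreadsheet has $N\ge1$ rows $(A_j,A'_j,B_j,B'_j)$ with entries $\pm1$. In each row, one fair coin selects $A$ or $A'$ for observation and another selects $B$ or $B'$. All $2N$ tosses are independent.

Number the four setting pairs $k=1,2,3,4$, and absorb the minus sign of CHSH by writing
$$
(X_{j1},X_{j2},X_{j3},X_{j4})=(A_jB_j,\;A_jB'_j,\;A'_jB_j,\;-A'_jB'_j).
$$
Let $K_j$ be the pair selected in row $j$, so that the $K_j$ are independent and uniform on $\{1,2,3,4\}$. The $k$th *sample* consists of the numbers $X_{jk}$ with $K_j=k$. Denote its size by $N_k$. The statistic of interest is the sum of the four sample averages,
$$
S=\langle AB\rangle_{\rm obs}+\langle AB'\rangle_{\rm obs}+\langle A'B\rangle_{\rm obs}-\langle A'B'\rangle_{\rm obs}.
$$
The average of an empty sample may be given any value in $[-1,1]$. I return to this convention at the end of the section.

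**Fact 1.** *In every row $j$, at least one of the $X_{jk}$ equals $-1$.*

*Proof.* Their product is $-(A_jA'_jB_jB'_j)^2=-1$. ∎

Let $\ell_j$ be the first $k$ with $X_{jk}=-1$, and call it the *losing pair* of row $j$. It depends on the row alone and not on the coins. Put
$$
L=\#\{j:K_j=\ell_j\},\qquad M=\max_k N_k .
$$
Since the $N_k$ add up to $N$, we have $M\ge N/4$.

**Fact 2.** *However the coins fall,*
$$
S\le 2+\frac{2(M-L)}{M}. \tag{1}
$$

*Proof.* Let $L_k=\#\{j:K_j=\ell_j=k\}$. The $k$th sample consists of at most $M$ numbers $\pm1$, and at least $L_k$ of them equal $-1$. Its average is therefore at most $1-2L_k/M$. This also holds for an empty sample, where $L_k=0$. Summing over $k$ gives $S\le4-2L/M$, which is (1). ∎

So $S$ can be well above $2$ only if one of the counts $N_k$ runs well ahead of $L$. But every row is exactly as likely to add one to $L$ as to add one to $N_k$. The short calculation in the Appendix turns this remark into the following bound.

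**Theorem 1.** *For every $N\times4$ spreadsheet of numbers $\pm1$, observed as above, and every $\eta\ge0$,*
$$
\Pr(S\le2+\eta)\;\ge\;1-4e^{-N(\eta/8)^2}. \tag{2}
$$

The right-hand side exceeds $1-8e^{-N(\eta/16)^2}$, so this contains Theorem 1 of Gill (2014).

Gill leaves the average of an empty sample undefined. If an undefined $S$ does not count as a violation, (2) applies as it stands. One might instead take the strict view that the event $\{S\le2+\eta\}$ requires all four samples to be nonempty. Each is empty with probability $(3/4)^N$, so (2) gives
$$
\Pr(S\text{ is defined and }S\le2+\eta)\;\ge\;1-4e^{-N(\eta/8)^2}-4(3/4)^N .
$$
This is still at least $1-8e^{-N(\eta/16)^2}$ whenever $\eta\le16\sqrt{\log(4/3)}\approx8.58$. Since $S\le4$, that covers every $\eta$ of interest. For larger $\eta$ the strict reading of Gill's bound is false, because $(3/4)^N$ then exceeds $8e^{-N(\eta/16)^2}$ for large $N$. Nothing has therefore been lost through the convention.

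## 3. Bell's Theorem

In an ideal Bell experiment without memory, realism and locality provide a row of four potential outcomes for each run. Freedom makes the resulting spreadsheet independent of the coin tosses. We may thus condition on the spreadsheet, apply Theorem 1 and average, so that (2) holds for the experiment.

For suitable measurements on the singlet state, quantum mechanics predicts that $S$ converges in probability to $2\sqrt2$. This contradicts (2) for any fixed $\eta$ with $0<\eta<2\sqrt2-2$ once $N$ is large, and Bell's theorem follows.

As a numerical illustration, take $N=15{,}000$ and $\eta=0.73$, the figures which Gill (2014) draws from the experiment of Weihs et al. (1998). His bound on $\Pr(S>2.73)$ is about $2\times10^{-13}$, while the bound from (2) is below $10^{-53}$. Both refer to the idealised experiment in which every run yields a pair of outcomes.

## 4. The Memory Loophole

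When the runs take place in succession, a local model may fill in each row after learning the earlier settings. Let $\mathcal F_j$ be the $\sigma$-algebra generated by rows $1,\dots,j$, now random, and by $K_1,\dots,K_{j-1}$. Freedom then means that $K_j$ is uniform given $\mathcal F_j$.

Inequality (2) remains true with the same constants. Facts 1 and 2 are deterministic, so they are unaffected. In the notation of the Appendix, $\ell_j$ and $D_1,\dots,D_{j-1}$ are $\mathcal F_j$-measurable, so (4) holds conditionally on $\mathcal F_j$, and
$$
\mathrm E\,e^{t(D_1+\dots+D_j)}\le e^{t^2/4}\,\mathrm E\,e^{t(D_1+\dots+D_{j-1})}.
$$
Induction gives $\mathrm E\,e^{t(N_k-L)}\le e^{Nt^2/4}$, which is the only consequence of independence used in the proof.

## Appendix: Proof of Theorem 1

If $S>2+\eta$, then Fact 2 gives $M-L>\eta M/2\ge\eta N/8$. Hence, for at least one of the four values of $k$,
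$$
N_k-L>\eta N/8. \tag{3}
$$

Fix $k$. Then $N_k-L$ is the sum of the $N$ independent variables
$$
D_j=\mathbf 1\{K_j=k\}-\mathbf 1\{K_j=\ell_j\}.
$$
If $\ell_j=k$, then $D_j=0$. Otherwise $D_j$ takes the values $1,0,-1$ with probabilities $\frac14,\frac12,\frac14$. In either case, for every real $t$,
$$
\mathrm E\,e^{tD_j}\le\frac{e^t+2+e^{-t}}4=\cosh^2(t/2)\le e^{t^2/4}, \tag{4}
$$
since $\cosh u\le e^{u^2/2}$ by comparison of power series. Markov's inequality with $t=\eta/4$ now bounds the probability of (3) by
$$
e^{-t\eta N/8}\,\mathrm E\,e^{t(N_k-L)}\le e^{-t\eta N/8+Nt^2/4}=e^{-N(\eta/8)^2}.
$$
Adding over the four values of $k$ gives (2). ∎

## References

Barrett, J., Collins, D., Hardy, L., Kent, A. and Popescu, S. (2002). Quantum nonlocality, Bell inequalities, and the memory loophole. *Phys. Rev. A* **66** 042111. arXiv:quant-ph/0205016.

Bell, J. S. (1964). On the Einstein Podolsky Rosen paradox. *Physics* **1** 195–200.

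Bierhorst, P. (2014). A rigorous analysis of the Clauser–Horne–Shimony–Holt inequality experiment when trials need not be independent. *Found. Phys.* **44** 736–761. arXiv:1311.3605.

Chernoff, H. (1952). A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Ann. Math. Statist.* **23** 493–507.

Clauser, J. F., Horne, M. A., Shimony, A. and Holt, R. A. (1969). Proposed experiment to test local hidden-variable theories. *Phys. Rev. Lett.* **23** 880–884.

Elkouss, D. and Wehner, S. (2016). (Nearly) optimal P values for all Bell inequalities. *npj Quantum Inf.* **2** 16026. arXiv:1510.07233.

Gill, R. D. (2003a). Accardi contra Bell (cum mundi): The impossible coupling. In *Mathematical Statistics and Applications: Festschrift for Constance van Eeden*. IMS Lecture Notes Monogr. Ser. **42** 133–154. arXiv:quant-ph/0110137.

Gill, R. D. (2003b). Time, finite statistics, and Bell's fifth position. In *Foundations of Probability and Physics 2*. Växjö Univ. Press. arXiv:quant-ph/0301059.

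Gill, R. D. (2014). Statistics, causality and Bell's theorem. *Statist. Sci.* **29** 512–528. arXiv:1207.5103.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58** 13–30.

Weihs, G., Jennewein, T., Simon, C., Weinfurter, H. and Zeilinger, A. (1998). Violation of Bell's inequality under strict Einstein locality conditions. *Phys. Rev. Lett.* **81** 5039–5043.
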